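# On the nonconvergence of the iterates of parallel variable distribution algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov [*SIAM J. Optim.*, 8 (1998), pp. 187–196] proved that, under an error bound, parallel variable distribution (PVD) with projected gradient directions reduces the objective gap and the distance to the solution set linearly. He asked whether the iterates converge linearly when the solution is not unique. We show that they need not, even for convex quadratics that are strongly convex in each block. The examples are unconstrained for three or more processors and have linear equality constraints for two. When synchronization takes the best point computed, failure occurs from almost every feasible starting point. Depending on the example, the iterates oscillate among finitely many solutions, converge at the exact rate $1/i$, or diverge at any prescribed geometric rate. A further example, with three processors and one starting point, defeats every synchronization rule that stays in the affine hull of the current and computed points. In contrast, for unconstrained quadratics of this class, two processors synchronized on the line through their points give linear convergence. For blockwise strongly convex problems with an error bound and convex hull synchronization, a subexponential bound on the secondary stepsizes restores linear convergence.

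**Key words.** parallel optimization, error bound, convergence of iterates, counterexample

**AMS subject classifications.** 90C30, 90C20, 49M27

## 1. Introduction

This paper concerns the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

where $C\subset\Re^n$ is closed and convex and $\nabla f$ is Lipschitz continuous. The solution set $S$ is assumed nonempty, and $f^*$ is the optimal value. The PVD method of Ferris and Mangasarian [4] splits $x$ into blocks $x_1,\dots,x_p$. Processor $l$ minimizes over its own block and over one direction in each other block. Following Solodov [12], we take these secondary directions from the projected gradient

$$r(x):=x-P_C[x-\nabla f(x)].$$

**Algorithm 1.1 (PVD).** *Choose $x^0\in C$. Stop if $r(x^i)=0$; otherwise perform the following steps.*

- **Parallelization:** *For each $l$, compute a candidate $y^{i,l}$ by solving*

$$\min_{y,\mu}\ \{f(y)\mid y\in C,\ \ y_t=x^i_t+\mu_t r_t(x^i)\ \text{ for } t\ne l\}. \tag{1.2}$$

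- **Synchronization:** *Choose $x^{i+1}\in C$ with*

$$f(x^{i+1})\le \min_l f(y^{i,l}). \tag{1.3}$$

Suppose that there are $c_1,c_2>0$ with

$$\|r(x)\|\ge c_1 d(x,S),\qquad f(x)-f^*\le c_2\, d(x,S)^2, \tag{1.4}$$

for small $\|r(x)\|$ and small $d(x,S)$, respectively. Suppose also that $\{x^i\}$ has accumulation points, all in $S$. Then $f(x^i)-f^*$ and $d(x^i,S)$ tend to zero linearly [12, Theorem 2.2]. Remark 2.1 of [12] asks whether $\{x^i\}$ itself converges linearly when $S$ has more than one point. We are not aware of an answer in the related work on PVD [5, 10, 11] or elsewhere.

Taken literally, (1.3) permits arbitrary moves within a level set, which gives an uninformative negative answer. The substantial question is about rules built from the computed points. The simplest is the *best-point rule*, which takes a candidate of least objective value. Another, suggested in [12], minimizes $f$ over the feasible part of the affine hull of the candidates.

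For convex quadratics there is good reason to expect a positive answer. The theory of Luo and Tseng [6, 7] gives linear convergence of the iterates of gradient projection and coordinate descent on polyhedra, without uniqueness of the solution. The closest negative results we know use other objectives. Powell's cycling example for coordinate descent [9] is nonconvex. Bolte and Pauwels [3] obtain nonconvergence of exact line search and block minimization for smooth convex functions, built by interpolating infinitely many level sets. The same technique is applied to the Frank–Wolfe method in [2].

PVD has an additional source of instability: its search subspace moves, and can come close to containing a direction parallel to $S$. For instance, take

$$f(a,b,c)=\tfrac12(a+b+c)^2+\tfrac12c^2$$

with blocks $a$ and $(b,c)$. At $(2\epsilon-\epsilon^2,0,\epsilon^2-\epsilon)$ the gradient is $(\epsilon,\epsilon,\epsilon^2)$, and the first processor returns $(\epsilon-1,1-\epsilon,0)$. Thus a point within $O(\epsilon)$ of a solution produces a step of length about $\sqrt2$. Here the algorithm then stops. The difficulty is to make such steps recur forever and be selected over the other candidates.

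In section 2 we achieve this for the best-point rule from almost every starting point, with $p\ge3$ and no constraints, or with $p=2$ and linear equality constraints (Theorem 2.2). We also achieve it for all affine hull rules at once, with $p=3$ and a particular starting point (Theorem 2.3). Section 3 shows that constraints are necessary in the quadratic examples with $p=2$ (Theorem 3.1). It also gives a safeguard on the secondary stepsizes whose growth threshold cannot be improved (Theorem 3.2).

Norms are Euclidean, $P_C$ is the projection onto $C$, and $d(\cdot,S)$ is the distance to $S$. We write $a_i\asymp b_i$ if $a_i/b_i$ lies between two positive constants for large $i$. Implicit constants may depend on the problem and the sequence. A convex quadratic is *block definite* if the diagonal blocks of its Hessian are positive definite.

## 2. Nonconvergence of PVD iterates

We begin with two families of problems on which PVD can be computed explicitly. Both are determined by $m\times m$ matrices $K,N,B,B'$, where $B,B'$ are symmetric and $\|K\|<1/2$.

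**Model I ($p=3$, unconstrained).** Read block indices modulo 3 and put

$$Q=\begin{pmatrix}I&K^\top&K\\K&I&K^\top\\K^\top&K&I\end{pmatrix},\qquad W=\begin{pmatrix}B&N^\top\\N&B'\end{pmatrix}.$$

Assume that $W$ is positive definite. So is $Q$, because $\|Q-I\|\le2\|K\|<1$. Write $Q^{1/2}=[J_1\ J_2\ J_3]$, so that $J_l^\top J_l=I$ and $J_{l+1}^\top J_l=K$. Every $e\in\Re^{3m}$ has a unique representation $e=\sum_lJ_l\xi_l$. Define $M=[M_1\ M_2\ M_3]$ by

$$M_t^\top e=W^{1/2}(\xi_{t+1},\xi_{t+2}),$$

and let $f(x)=\frac12\|Mx\|^2$ on $C=\Re^{6m}$.

**Model II ($p=2$, linear equality constraints).** Put

$$Q=\begin{pmatrix}I&K^\top\\K&I\end{pmatrix},\qquad W_0=\begin{pmatrix}B-I&N^\top\\N&B-I\end{pmatrix},$$

and assume that $W_0$ is positive definite. Write $Q^{1/2}=[J_1\ J_2]$. For $e=J_1\xi_1+J_2\xi_2$ define

$$M_1^\top e=\xi_2,\qquad M_2^\top e=\xi_1,\qquad M_0^\top e=W_0^{1/2}(\xi_1,\xi_2).$$

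The blocks are $x_1=(u_1,u')$ and $x_2=(u_2,u'')$, each in $\Re^m\times\Re^{2m}$. Let

$$Mx=M_1u_1+M_2u_2+M_0(u'+u'')/\sqrt2,$$

$$f(x)=\tfrac12\|Mx\|^2+\tfrac12\|u'-u''\|^2,\qquad C=\{x\mid u'=u''\}.$$

In both models, $M_l$ is injective with range $(\operatorname{range}J_l)^\perp$ for $l=1,\dots,p$. Hence $f$ is block definite, and $M$ maps $C$ onto $\Re^{pm}$. For $x\in C$ we have $r(x)=\nabla f(x)=M^\top Mx$, since this vector lies in $C$. The bounds (1.4) hold globally: $r$ is a linear map with kernel $S$, and $f$ is a positive semidefinite quadratic form vanishing on $S$.

Call $Mx$ the *residual* of $x$. If $x\in C$ and $Mx=J_j\xi$, we say that $x$ has *state* $\xi$ at processor $j$. In that case $f(x)=\frac12\|\xi\|^2$.

**Lemma 2.1.** *Every candidate of processor $l$ has a state $\eta$ at processor $l$. If the current point $x$ has state $\xi$ at processor $j$, then $\eta$ is the shortest vector of the following form:*

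$$\begin{array}{lll}
l=j&\text{(hold):}&\eta=\xi+\mu B\xi+\mu'B'\xi,\\
l=j+1&\text{(forward transfer):}&\eta=K\xi+\mu N\xi,\\
l=j-1&\text{(backward transfer):}&\eta=K^\top\xi+\mu N^\top\xi.
\end{array} \tag{2.1}$$

*In Model II the $\mu'$ term is absent, and the only transfers are forward from $j=1$ and backward from $j=2$. The candidate $y$ is determined by the displayed multipliers, and $\|y-x\|=O(\|\xi\|)$ when they are bounded.*

*For the forward transfers of Model I and both transfers of Model II, there are linear maps $Z_j$ such that*

$$y-x=\mu Z_j\xi+O(\|\xi\|). \tag{2.2}$$

*If $\xi^*\neq0$ and $N\xi^*=0$, then $Z_1\xi^*,\dots,Z_p\xi^*$ are linearly independent.*

*Proof.* In Model I, let $e=Mx=\sum_tJ_t\xi_t$. Processor $l$ minimizes

$$\Big\|e+M_l\Delta+\sum_{t\ne l}\mu_tM_tM_t^\top e\Big\|.$$

Minimization over $\Delta$ projects the remaining vector onto the range of $J_l$. The new residual is therefore $J_l\eta$, where

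$$\eta=\xi_l+K\xi_{l-1}+K^\top\xi_{l+1}+\mu_{l+1}(B'\xi_l+N\xi_{l-1})+\mu_{l-1}(B\xi_l+N^\top\xi_{l+1}). \tag{2.3}$$

In Model II the constraint forces $y-x$ to be $\mu\nabla f(x)$ plus an arbitrary change $\Delta$ of $u_l$. The same projection gives, for $l=1$ and $l=2$ respectively,

$$\eta=\xi_1+K^\top\xi_2+\mu(B\xi_1+N^\top\xi_2),\qquad \eta=\xi_2+K\xi_1+\mu(N\xi_1+B\xi_2). \tag{2.4}$$

Setting $e=J_j\xi$ yields (2.1). The multiplier omitted from a transfer in Model I belongs to the zero direction $M_j^\top e$, so it has no effect.

Let $s$ denote the secondary displacement, so that $y-x$ is the sum of $s$ and the change $\Delta$. With $M_l^\dagger$ the pseudoinverse of $M_l$,

$$\Delta=M_l^\dagger(J_l\eta-J_j\xi)-M_l^\dagger Ms.$$

The first term is $O(\|\xi\|)$ because $\|\eta\|\le\|\xi\|$, and $s$ is bilinear in $\xi$ and the multipliers. This proves the assertions about $y$, including (2.2).

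Finally, let $N\xi^*=0$ and $\xi^*\ne0$. In Model I, block $j$ of $Z_j\xi^*$ is zero and block $j+2$ is $W^{1/2}(\xi^*,0)=W^{-1/2}(B\xi^*,0)$. Moreover,

$$M_{j+2}W^{-1/2}(B\xi^*,0)=M_{j+1}W^{-1/2}(0,B\xi^*),$$

since both sides have inner product $\langle B\xi^*,\xi_j\rangle$ with $\sum_tJ_t\xi_t$. So block $j+1$ is $-W^{-1/2}(0,B\xi^*)$. Block $t$ of $\sum_jc_jZ_j\xi^*$ is then $W^{-1/2}(c_{t+1}B\xi^*,-c_{t-1}B\xi^*)$, which proves independence. In Model II, the $u'$ components of $Z_1\xi^*$ and $Z_2\xi^*$ are the independent vectors $W_0^{1/2}(\xi^*,0)/\sqrt2$ and $W_0^{1/2}(0,\xi^*)/\sqrt2$. □

We also need a theorem of Akaike [1]; see also [8]. Let $B$ be positive definite and not a multiple of $I$, and let

$$g^{k+1}=g^k-\frac{\|g^k\|^2}{\langle g^k,Bg^k\rangle}Bg^k. \tag{2.5}$$

If $g^0$ has nonzero components in the eigenspaces of both the smallest and the largest eigenvalue, then the components of $g^k/\|g^k\|$ in all other eigenspaces tend to zero.

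We can now prove the main result.

**Theorem 2.2.** *Fix $p\ge2$ and one of the following properties.*

*(a) The sequence $\{x^i\}$ is bounded and has exactly six accumulation points (four if $p=2$), all in $S$.*

*(b) The sequence converges to some $\bar x\in S$, and $\|x^i-\bar x\|\asymp1/i$.*

*(c) $\|x^i\|\asymp\gamma^i$, for a prescribed $\gamma>1$.*

*There is a problem (1.1) with a block definite convex quadratic objective, with $C=\Re^n$ if $p\ge3$ and $C$ a linear subspace if $p=2$, for which (1.4) holds globally and the following is true. For Lebesgue almost every $x^0\in C$, every sequence generated by Algorithm 1.1 with the best-point rule has the chosen property and satisfies*

$$f(x^i)-f^*\asymp130^{-i}.$$

*For all large $i$, the point $x^{i+1}$ is uniquely determined by $x^i$.*

*Proof.* Steps 1–5 treat $p=3$ with Model I and $p=2$ with Model II.

*Step 1: the data.* Take $m=9$ and write $\xi=(\alpha,\beta,\zeta,\omega)$, where $\alpha,\beta\in\Re^3$ have coordinates indexed by $0,1,2$, $\zeta\in\Re^2$, and $\omega\in\Re$. Let $v$ and $w$ be the unit vectors of the coordinates $\beta_1$ and $\omega$. Set

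$$B\xi=\big(5\alpha-\beta,\ 5\beta-\alpha,\ (3\zeta_1,7\zeta_2),\ \tfrac{26}5\omega\big),\qquad B'=B+ww^\top,\qquad N=vv^\top.$$

The eigenvalues of $B$ are $3,4,26/5,6,7$, so $W$ and $W_0$ are positive definite.

Define $K$ by letting $25K\xi$ have the following coordinates, the others being zero:

$$\begin{aligned}
\alpha_0&:\quad 5\alpha_0+\beta_1+5\omega,\\
\alpha_1&:\quad 5\alpha_2+s_1\beta_1,\\
\alpha_2&:\quad 5\alpha_1+(s_2-1)\beta_1,\\
\beta_1&:\quad \alpha_0+s_1'\alpha_1+(s_2'-1)\alpha_2,\\
\omega&:\quad 5\alpha_0.
\end{aligned} \tag{2.6}$$

Transposing $K$ interchanges $(s_1,s_2)$ and $(s_1',s_2')$. Put $\rho=1/130$, and let $(a,b)$ be $(1,0)$, $(2,-1)$, or $(\gamma^{-2},0)$ in cases (a), (b), (c), respectively. Choose

$$\begin{array}{ll}
\text{Model I:}& s_1=s_1'=-a\rho,\quad s_2=b\rho^2,\quad s_2'=1,\\
\text{Model II:}& s_1=-s_1'=a\rho,\quad s_2=s_2'=-b\rho^2.
\end{array}$$

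These parameters lie in $[-1,1]$. Every absolute row and column sum of $K$ is thus at most $11/25$, and $\|K\|<1/2$.

*Step 2: holds and transfers alternate.* Consider a state $\xi=(\alpha,0,0,\omega)$ with $\alpha_1\ne0$. The vector

$$\hat\xi:=\xi-\tfrac5{26}B\xi=\tfrac1{26}(\alpha,5\alpha,0,0)$$

is orthogonal to $B\xi$ and to $w$. It is therefore the result of the hold in both models, and its norm is $\|\alpha\|/\sqrt{26}$. If $\omega\ne0$, the multipliers are uniquely $\mu=-5/26$ and, in Model I, $\mu'=0$.

Since $N\xi=0$, a transfer gives $K\xi$ or $K^\top\xi$. Each has $\alpha_0/5,\alpha_1/5,\alpha_2/5$ among its coordinates, so its norm is at least $\|\alpha\|/5$. The hold is strictly best.

From $\hat\xi$, a second hold gives $(\alpha,0,0,0)/26$. Now $N\hat\xi=(5\alpha_1/26)v\neq0$, so a transfer deletes the $\beta_1$ coordinate of $K\hat\xi$ or $K^\top\hat\xi$. The forward transfer gives $(\alpha^+,0,0,\omega^+)$, with

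$$\alpha^+=\rho\,(\alpha_0+\alpha_1,\ \alpha_2+s_1\alpha_1,\ s_2\alpha_1),\qquad\omega^+=\rho\alpha_0. \tag{2.7}$$

Its unique multiplier is

$$\mu=-\frac{\alpha_0+s_1'\alpha_1+(s_2'-1)\alpha_2}{125\,\alpha_1}. \tag{2.8}$$

For the backward transfer, interchange the primed and unprimed parameters. Either result has norm at most $\sqrt6\rho\|\alpha\|<\|\alpha\|/26$, so a transfer is selected. In Model I it is the forward one, because $s_1=s_1'$, $|s_2|<s_2'$, and $\alpha_1\ne0$.

*Step 3: the recurrence.* Start from $(\alpha^0,0,0,\omega^0)$ and define $\alpha^k,\omega^k$ by iterating (2.7). In Model II, alternate it with its backward version. Define signs by $\varepsilon_k=(-1)^k$ in Model I. In Model II let $\varepsilon_0=1$, and let $\varepsilon_{k+1}$ be $\varepsilon_k$ or $-\varepsilon_k$ according as transfer $k$ is forward or backward. In both models,

$$\varepsilon_{k+p}=-\varepsilon_k. \tag{2.9}$$

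Put $\ell_k=\varepsilon_k\rho^{-2k}\alpha_1^k$. Eliminating $\alpha_2$ from (2.7) and inserting the parameters gives

$$\ell_{k+1}=a\ell_k+b\ell_{k-1}\qquad(k\ge1).$$

In the three cases we have, respectively, for $k\ge1$,

$$\ell_k=\ell_1,\qquad \ell_k=\ell_0+k(\ell_1-\ell_0),\qquad\ell_k=\gamma^{-2(k-1)}\ell_1. \tag{2.10}$$

In particular, $\alpha_1^k$ and $\alpha_2^k$ are $O(k\rho^{2k})$. The first coordinate of (2.7) then gives

$$\alpha^k=\rho^k\big((\Gamma,0,0)+O(2^{-k})\big),\qquad\Gamma:=\alpha_0^0+\sum_{q\ge0}\rho^{-q}\alpha_1^q. \tag{2.11}$$

Call $\alpha^0$ *regular* if $\Gamma$, $\ell_1-\ell_0$, and all the $\ell_k$ are nonzero. Each of these is a nonzero linear functional of $\alpha^0$. Indeed, $(\ell_0,\ell_1)$ is an invertible linear function of $(\alpha_1^0,\alpha_2^0)$, and $\alpha_0^0$ has coefficient one in $\Gamma$.

For regular $\alpha^0$, Step 2 applies inductively, so the algorithm follows this recurrence. Each value of $k$ takes two iterations, whence $f(x^i)\asymp\rho^i$. Also, $\omega^k=\rho\alpha_0^{k-1}\ne0$ for large $k$, which gives the uniqueness assertion.

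*Step 4: motion of the iterates.* Let $\alpha^0$ be regular, and let $\xi^*$ have $\alpha_0=1/26$, $\beta_0=5/26$, and all other coordinates zero. Since $N\xi^*=0$, Lemma 2.1 shows that the vectors

$$z_j:=-\frac{\Gamma^2}{125}Z_j\xi^*,\qquad j=1,\dots,p,$$

are independent. Hold $k$ moves $x$ by $O(\rho^k)$. By (2.2), (2.8), and (2.11), hold $k$ and transfer $k$ together move it by

$$\frac{\varepsilon_k}{\ell_k}\big(z_{j_k}+O(2^{-k})\big)+O(\rho^k), \tag{2.12}$$

where $j_k$ runs cyclically through $1,\dots,p$.

In case (a) the errors in (2.12) are summable. By (2.9) and independence, the partial sums of $\varepsilon_kz_{j_k}$ are periodic and take exactly $2p$ values. So $\{x^i\}$ is bounded and has exactly $2p$ accumulation points. They lie in $S$ because $f(x^i)\to0=f^*$.

In case (b) the errors are again summable, and the coefficients of each $z_j$ form a convergent alternating series. The sum of (2.12) from index $k$ onward is

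$$\frac1{2(\ell_1-\ell_0)k}\sum_{q=k}^{k+p-1}\varepsilon_qz_{j_q}+O(k^{-2}).$$

By independence its norm is $\asymp1/k$.

In case (c) the errors before index $k$ sum to $o(\gamma^{2k})$. Up to a constant, the accumulated coefficient of each $z_j$ is a geometric sum with ratio $-\gamma^{2p}$, and its modulus is $\asymp\gamma^{2k}$. Thus $\|x^i\|\asymp\gamma^i$.

*Step 5: almost every start reaches a regular state.* Define

$$H(\xi)=\xi-h(\xi)B\xi,\qquad h(\xi)=\frac{\langle\xi,B\xi\rangle}{\|B\xi\|^2}.$$

A hold applies $H$ in Model II. In Model I it sets $\omega=0$ and then applies $H$. If $\zeta_1\zeta_2\ne0$, then $1/7<h<1/3$, so holds preserve this condition.

First, a state with $\zeta_1\zeta_2\ne0$ cannot be followed by holds forever. Otherwise, after the first hold, the states would be nonzero and satisfy $\xi^{k+1}=H(\xi^k)$. Since $\xi^{k+1}\perp B\xi^k$,

$$\langle\xi^{k+2},\xi^k\rangle=\langle\xi^{k+1},\xi^k\rangle=\|\xi^{k+1}\|^2.$$

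By the Cauchy–Schwarz inequality, the positive ratios $\|\xi^{k+1}\|/\|\xi^k\|$ are nondecreasing. On the other hand, $g^k=B^{1/2}\xi^k$ satisfies (2.5), and both $K$ and $K^\top$ vanish on the extreme eigenspaces of $B$. Akaike's theorem gives $\|K\xi^k\|+\|K^\top\xi^k\|=o(\|\xi^k\|)$. A transfer would eventually be strictly better, a contradiction.

Next, let $\Omega=\{\xi\in w^\perp\mid\zeta_1\zeta_2\ne0\}$. We claim that $H(\Omega)=\Omega$. The inclusion $H(\Omega)\subset\Omega$ is clear. Given $\eta\in\Omega$, let $\eta_\lambda$ be its nonzero components in the eigenspaces of $B$. The function

$$h\mapsto\sum_\lambda\frac{\lambda\|\eta_\lambda\|^2}{1-h\lambda}$$

has at least two poles and has a zero between consecutive poles. At such a zero put $\xi=\sum_\lambda\eta_\lambda/(1-h\lambda)\in\Omega$. Then $\eta=\xi-hB\xi$ and $\eta\perp B\xi$, so $\eta=H(\xi)$.

Let $\Phi_{l,k}(x^0)$ be the state obtained by taking the candidate of processor $l$ in the first iteration and then making $k$ holds. The map $\Phi_{l,0}$ is rational where the vectors carrying the multipliers in (2.3) or (2.4) are independent. On this set it takes every value in $\Omega$. To see this, take $\xi\in\Omega$ and choose $Mx^0=J_l(\xi+w)$ in Model I, or $Mx^0=J_l\xi$ in Model II. The independence condition holds, and $\Phi_{l,0}(x^0)=H(\xi)$.

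A rational function that is not identically zero is nonzero almost everywhere. So, for almost every $x^0\in C$, the independence condition holds and $\Phi_{l,0}(x^0)$ has $\zeta_1\zeta_2\ne0$. On this set each $\Phi_{l,k}$ is rational and takes every value in $\Omega$. Since $\Omega$ is open in $w^\perp$, any linear functional that is not identically zero on $w^\perp$ is nonzero at $\Phi_{l,k}(x^0)$ for almost every $x^0$.

Apply this first to $\beta_1$. When $\beta_1\ne0$, either transfer produces a state $(\alpha^0,0,0,\omega^0)$. By (2.6), $\alpha^0$ is a linear function of the preceding state, and this function maps $w^\perp$ onto $\Re^3$. The same observation therefore applies to every functional in the definition of regularity.

There are countably many choices of $l$, $k$, transfer, and functional. Outside one null set, then, every run makes a first transfer and reaches a regular state, however ties are resolved. Steps 3 and 4 complete the proof for $p=2,3$.

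*Step 6: more processors.* For $p>3$, add scalar blocks $x_4,\dots,x_p$ to Model I and add $\frac12\sum_{t\ge4}x_t^2$ to $f$. Every candidate has zero added coordinates. The candidates of the first three processors are otherwise unchanged. A candidate of an added processor is feasible for the first subproblem, so if it is best, it also solves that subproblem. Hence no new trajectories arise. □

Cases (a) and (b) satisfy every hypothesis of [12, Theorem 2.2], so each answers Solodov's question in the negative. Case (c) shows that the existence of accumulation points does not follow from the other hypotheses.

In these examples, some discarded subproblems and finitely many selected ones may have several solutions. The next example has unique candidates throughout and covers more elaborate synchronization.

**Theorem 2.3.** *There are a block definite convex quadratic on $C=\Re^{36}$, with $p=3$ and $S\ne\emptyset$, and a point $x^0$ with the following properties. Exactly one sequence generated by Algorithm 1.1 from $x^0$ satisfies*

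$$x^{i+1}\in\operatorname{aff}\{x^i,y^{i,1},y^{i,2},y^{i,3}\}\qquad\text{for all } i.$$

*Along this sequence all candidates are unique. The sequence is bounded and has exactly six accumulation points, all in $S$.*

*Proof.* For small $\rho>0$ let

$$\kappa=\sqrt{\frac{1+\rho^2}{1-\rho}},\qquad T=\rho\begin{pmatrix}1&\kappa\\0&-\rho\end{pmatrix}.$$

At $\alpha=(-\kappa,1)$ we have $(T\alpha)_1=0$, $\|T\alpha\|^2=\rho^4$, and

$$\langle\alpha,T^3\alpha\rangle=\kappa^2\rho^4(1-\rho)-\rho^6=\rho^4.$$

The quadratic form $\|T\alpha\|^2-\langle\alpha,T^3\alpha\rangle$ is thus divisible by $(T\alpha)_1$. Define $q\in\Re^2$ by

$$\|T\alpha\|^2-\langle\alpha,T^3\alpha\rangle=\sqrt\rho\,(T\alpha)_1\langle q,\alpha\rangle. \tag{2.13}$$

The left side has coefficients $O(\rho^2)$, so $\|q\|=O(\sqrt\rho)$.

Use Model I with $m=6$ and $\xi=(\alpha,\beta,\nu,\omega)\in\Re^2\times\Re^2\times\Re\times\Re$. Let $c,v,w$ be the unit vectors of $\alpha_2,\nu,\omega$, and set

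$$B\xi=6(\alpha-\beta,\,2\beta-\alpha,\,\nu,\,\omega),\qquad B'=B+cw^\top+wc^\top,\qquad N=vc^\top+cw^\top,$$

$$K\xi=\big(T(\alpha+\beta)+\nu q,\ 0,\ \sqrt\rho(\alpha_1+\beta_1),\ 0\big).$$

The least eigenvalue of $B$ is $9-3\sqrt5>2$, and $\|B'-B\|=\|N\|=1$. Hence $W$ is positive definite. Fix $\rho$ so small that $\|K\|<1/2$.

Suppose that the state at processor $j$ is $\xi=(\alpha,0,0,0)$ with $\alpha_2\ne0$. Then

$$N\xi=\alpha_2v,\qquad N^\top\xi=\alpha_2w,\qquad B'\xi=B\xi+\alpha_2w.$$

The multipliers in (2.1), and hence all three candidates, are unique. Using $Kw=0$, we find that the forward, hold, and backward residuals are

$$e_F=J_{j+1}\eta,\qquad e_H=J_j(\alpha/2,\alpha/2,0,0),\qquad e_B=J_{j-1}K^\top\xi,$$

where $\eta=(T\alpha,0,0,0)$. Let $e=J_j\xi$. Directly,

$$\langle e,e_F\rangle=\langle e_H,e_F\rangle=\|T\alpha\|^2=\|e_F\|^2.$$

By (2.13), we also have

$$\langle e_B,e_F\rangle=\langle\xi,K^2\eta\rangle=\langle\alpha,T^3\alpha\rangle+\sqrt\rho\,(T\alpha)_1\langle q,\alpha\rangle=\|e_F\|^2.$$

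Every affine combination $\bar e$ of $e,e_H,e_B,e_F$ therefore satisfies

$$\|\bar e\|^2=\|e_F\|^2+\|\bar e-e_F\|^2,$$

and (1.3) forces $\bar e=e_F$. The four residuals are linearly independent: $e,e_H$ are independent in the range of $J_j$, and $e_F,e_B$ are nonzero vectors in the other two summands. Thus the only admissible next iterate is the forward candidate.

Start from the state with $\alpha^0=(0,1)$. Then $\alpha^i=T^i\alpha^0$, so

$$\alpha_2^i=(-\rho^2)^i,\qquad\alpha_1^i=\rho^i\big(\Gamma+O(\rho^i)\big),\qquad\Gamma=\frac\kappa{1+\rho}.$$

The forward multiplier is $\mu=-\sqrt\rho\,\alpha_1^i/\alpha_2^i$. With $\xi^*=((1,0),0,0,0)$, formula (2.2) gives

$$x^{i+1}-x^i=-(-1)^i\sqrt\rho\,\Gamma^2Z_{j_i}\xi^*+O(\rho^i),$$

where $j_i$ is cyclic. Since $N\xi^*=0$, the argument for case (a) of Theorem 2.2 applies. □

## 3. Convergence of PVD iterates

We first show that the constraints in Theorem 2.2 cannot be dropped when $p=2$.

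**Theorem 3.1.** *Let $p=2$ and $C=\Re^n$, and let $f$ be a block definite convex quadratic with $S\ne\emptyset$. Suppose that Algorithm 1.1 always chooses $x^{i+1}\in\operatorname{aff}\{y^{i,1},y^{i,2}\}$. Then, from every starting point, it terminates at a solution or converges to one $R$-linearly.*

*Proof.* Assume that the sequence is infinite, so that no candidate is optimal. Let $G$ be the Hessian and $\Pi$ the orthogonal projection onto its range, which contains all gradients. The quantities $\|\nabla f\|^2$ and $f-f^*$ are bounded by constant multiples of each other. Each subproblem contains the gradient line, so $f(x^i)-f^*=O(\theta^{2i})$ for some $\theta\in(0,1)$.

The gradients at the two candidates have the forms $(0,h_2)$ and $(h_1,0)$. If $x^{i+1}=\lambda y^{i,1}+(1-\lambda)y^{i,2}$, then

$$\nabla f(x^{i+1})=\big((1-\lambda)h_1,\ \lambda h_2\big). \tag{3.1}$$

By (1.3), this vector has norm at most a constant times $\min\{\|h_1\|,\|h_2\|\}$. Hence $\lambda$ is bounded uniformly in $i$. Equation (3.1) also shows that, for $i\ge1$, the gradient $(g_1,g_2)$ at $x^i$ has both $(g_1,0)$ and $(0,g_2)$ in the range of $G$.

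Write $\Delta=y^{i,1}-x^i=(\Delta_1,\Delta_2)$, where $\Delta_2=\mu g_2$. Since $G\Delta=\nabla f(y^{i,1})-\nabla f(x^i)$, both $G\Delta$ and $\Pi\Delta$ are $O(\theta^i)$. Furthermore,

$$\|g_2\|\,\|\Delta_2\|=|\langle(0,g_2),\Delta\rangle|=|\langle(0,g_2),\Pi\Delta\rangle|\le\|g_2\|\,\|\Pi\Delta\|.$$

Thus $\Delta_2=O(\theta^i)$, which is trivial if $g_2=0$. The identity $G_{11}\Delta_1=(G\Delta)_1-G_{12}\Delta_2$ then gives $\Delta_1=O(\theta^i)$. The second candidate is treated symmetrically. Since $\lambda$ is bounded, $\|x^{i+1}-x^i\|=O(\theta^i)$. □

For general $p$ and $C$, it suffices to limit the secondary stepsizes. The argument combines the descent estimate of [12] with the standard device of bounding steps by objective values, as in [7].

**Theorem 3.2.** *Let $\nabla f$ be $L$-Lipschitz, let $S\neq\emptyset$, and let (1.4) hold. Suppose that $f$ is $\sigma$-strongly convex in each block when the others are fixed. Add the constraints $|\mu_t|\le R_i$ to (1.2), where $R_i\ge1$. Choose $x^{i+1}$, subject to (1.3), in the convex hull of $x^i$ and the candidates. If the algorithm does not terminate, then $f(x^i)-f^*=O(\theta^{2i})$ for some $\theta\in(0,1)$, and for every such $\theta$,*

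$$\|x^{i+1}-x^i\|=O(R_i\theta^i).$$

*Hence the iterates converge $R$-linearly to a solution if $\limsup R_i^{1/i}<1/\theta$, and in particular if $R_i$ grows subexponentially. Convergence can fail when $R_i\asymp\theta^{-i}$.*

*Proof.* Put $\tau=\min\{1,1/L\}$. The point $x^i-\tau r(x^i)$ is feasible for every modified subproblem. Since $\langle\nabla f(x^i),r(x^i)\rangle\ge\|r(x^i)\|^2$,

$$f(x^i)-f(x^{i+1})\ge\tfrac\tau2\|r(x^i)\|^2.$$

Thus $r(x^i)\to0$, and (1.4) gives linear convergence of the objective gap. The same inequality gives $\|r(x^i)\|=O(\theta^i)$.

Let $\Delta=y^{i,l}-x^i$, with primary part $\Delta_l$ and secondary part $\Delta_{\bar l}$. Then $\|\Delta_{\bar l}\|\le R_i\|r(x^i)\|$. Set $\phi(s)=f(x^i+s\Delta)$ and

$$E=\sigma\|\Delta_l\|^2-2L\|\Delta_l\|\,\|\Delta_{\bar l}\|-L\|\Delta_{\bar l}\|^2.$$

Changing first the primary and then the secondary variables shows that $\phi'(s)-\phi'(s')\ge E(s-s')$ for $s>s'$. So $\phi(s)-Es^2/2$ is convex. Since $x^i+\Delta/2\in C$,

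$$f^*\le\phi(\tfrac12)\le\tfrac12\big(\phi(0)+\phi(1)\big)-E/8\le f(x^i)-E/8.$$

Therefore $E\le8(f(x^i)-f^*)$, which gives $\|\Delta\|=O(R_i\theta^i)$. This bound passes to convex combinations.

In the example of Theorem 2.3, $f(x^i)\asymp\rho^{2i}$, and all multipliers of nonzero directions are $O(\rho^{-i})$. If $R_i$ is a sufficiently large multiple of $\rho^{-i}$, the nonconvergent sequence is unchanged. This proves the last assertion. □

## 4. Concluding remarks

The linear convergence of the objective values and of $d(x^i,S)$ proved in [12] does not extend to the PVD iterates, even for block definite convex quadratics. For this class and the best-point rule, convergence of the iterates is guaranteed for two processors without constraints. With a third processor or linear equality constraints, it can fail from almost every starting point. Subexponential bounds on the secondary stepsizes restore it.

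The matrices in our examples are specially chosen. We do not claim that the behavior survives perturbation of the data, or that the dimensions are minimal. It remains open whether affine hull minimization can also fail from a set of starting points of positive measure.
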